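# Completeness of Piecewise-Linear Search for Randomized Strategyproof Facility Location on Metric Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much is lost by requiring randomized strategyproof mechanisms to have finite descriptions. One facility is placed on a continuous metric graph, the objective is total distance, and the graph and the number of agents are fixed. Rogowski and Dziubiński introduced piecewise-linear attributions (PL attributions) and proved that they represent all deterministic strategyproof onto mechanisms. They asked whether this representation changes the optimal approximation ratio of randomized mechanisms. We prove that it does not, on any graph and for any number of agents.

For strategyproofness, we give a rate. Every grid of mesh $h$ carries an exactly strategyproof PL attribution, with only report selectors and constants, whose ratio exceeds the linear programming lower bound of that grid by $O(1/\sqrt{\log(1/h)})$. Hence the upper and lower bounds converge to the same value. For rational edge lengths, this value can be computed within $\varepsilon$ in time $2^{O(1/\varepsilon^2)}$.

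For strong strategyproofness, we show that PL attributions with an explicit larger family of selectors approach the optimal ratio among all strongly strategyproof mechanisms.

## 1 Introduction

In strategyproof facility location, agents report points of a metric space, and a mechanism responds with a lottery over locations for one facility. The mechanism is strategyproof (SP) if a false report never lowers an agent's expected distance to the facility. Its approximation ratio compares the expected total distance with the optimum, in the worst case over profiles.

We consider continuous metric graphs, for which Rogowski and Dziubiński [10] developed a computational approach to this problem. Their lower bounds come from linear programs in which reports are confined to a finite grid. Their upper bounds come from *PL attributions*, which mix finitely many piecewise-linear selectors with weights that are affine on the simplices of a triangulation. The guarantees of such mechanisms can be verified exactly. They also introduced *strong strategyproofness* (SSP), which amounts to finitely many linear constraints within each attribution class.

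Their expressiveness theorem [10, Theorem 7.2] says that a deterministic onto mechanism is SP if and only if it is SSP, and if and only if it has a deterministic PL attribution with report selectors and constants. However, on a graph containing a cycle, deterministic SP mechanisms have ratio at least $n-1$, while random dictatorship achieves $2-2/n$ [1]. For $n\ge3$, the mechanisms that matter on such graphs are therefore randomized. Whether PL attributions can approach the randomized optimum, under SP or under SSP, is left open in [10, Section 8].

We answer both questions affirmatively for every fixed graph and number of agents. For SP, we turn an optimal solution of the *lower-bound* program into an exactly SP mechanism on the whole graph, represented by a PL attribution on the same grid. The loss is $O(1/\sqrt{\log(1/h)})$ for mesh $h$, so the two methods of [10] converge to each other. For SSP, we prove convergence to the SSP optimum, without a rate, using additional selectors.

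The difficulty lies in short deviations. A small weight on random dictatorship removes gains that are small relative to the length of the deviation. Rounding or interpolating a grid mechanism can create gains comparable to that length. We perturb each report by a random amount whose logarithm is uniform, and we move some of the nearby probability onto the report. The incentive errors then telescope across the possible sizes of the perturbation.

**Related literature.** Schummer and Vohra [11] characterized deterministic SP onto mechanisms on graphs. Procaccia and Tennenholtz [9] initiated approximate mechanism design without money, and Alon, Feldman, Procaccia, and Tennenholtz [1] studied it on networks. Conitzer and Sandholm [3] formulated finite design problems as linear programs, and Meir [7] applied such programs to facility location on finite graphs. The closest work is [10], which certifies bounds on particular graphs, such as the interval $[1.0591,1.10747]$ for three agents on a cycle. We do not improve these numbers. We show that every such gap can be made arbitrarily small.

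Passing from a discrete type space to a continuous one is not automatic. In a setting with payments, Lundy and Fu [6] exhibit a truthful mechanism that has no truthful extension to the convex hull of its type space. Our mechanisms are allowed to differ from the given one even on grid profiles.

Several of our tools are borrowed. Nissim, Smorodinsky, and Tennenholtz [8] obtain exact truthfulness by mixing with a strictly truthful mechanism. Mean-preserving redistribution onto reports, and the comparison of derivatives of probabilities with the weight on the deviator's report, appear in Meir [7]. Such redistribution can by itself destroy SP [10]. Our average over scales is a form of the shifting technique of Baker [2] and of Hochbaum and Maass [4], and our perturbation is modeled on the logarithmic cutoffs used in analysis.

## 2 Model

We use the model of [10]. A graph $G$ and a number of agents $n\ge2$ are fixed. Unless stated otherwise, constants in $O(\cdot)$ depend only on $G$ and $n$.

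### 2.1 Metric graphs and grids

The graph $G$ is connected and has finitely many edges of positive real length. Its points include the edge interiors, its vertex set is $V$, and $d$ is shortest-path distance. Without loss of generality, edges are straight segments [10, Section 3.2]. In particular, there are no parallel edges, and each edge is a shortest path.

We identify an edge $e$ from $u$ to $v$ with $[0,\ell_e]$ and call the increasing direction *right*. Define the PL and $1$-Lipschitz map
$$o_e:G\to e,\qquad o_e(t)=\tfrac12\bigl(\ell_e+d(t,v)-d(t,u)\bigr).$$
If $t$ is not interior to $e$, then
$$d(t,s)=\tfrac12\bigl(d(t,u)+d(t,v)+\ell_e\bigr)-|s-o_e(t)|\quad\text{for all }s\in e.\tag{2.1}$$
Thus $d(t,\cdot)$ has at most one breakpoint inside $e$: a convex one at $t$, or a concave one at $o_e(t)$.

A *grid* is a finite set $D$ with $V\subseteq D\subseteq G$. It cuts the edges into intervals, and its *mesh* is the largest interval length. Give each product of $n$ grid intervals normalized coordinates in $[0,1]^n$, and split it into $n!$ simplices according to the order of these coordinates. This is the standard triangulation [5], which we denote by $\mathcal T_D$. For each $i$, every maximal simplex has an *$i$-edge*, along which report $i$ traverses its interval and the other reports are fixed.

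### 2.2 Mechanisms and incentives

A mechanism is a map $M:G^n\to\Delta(G)$ into finitely supported lotteries. Put
$$C_M(x,t)=\sum_p M(x)(p)\,d(p,t).$$
The same formula defines the *cost at $t$* of a finitely supported signed measure. Let $\operatorname{OPT}(x)=\min_p\sum_i d(p,x_i)$. The ratio $\operatorname{apx}(M)$ is the least $\alpha$ such that $\sum_iC_M(x,x_i)\le\alpha\operatorname{OPT}(x)$ for all $x$. With $\operatorname{diam}(x)=\max_{i,j}d(x_i,x_j)$, we have
$$\operatorname{diam}(x)\le \operatorname{OPT}(x)\le n\operatorname{diam}(x).$$

A mechanism has *SSP defect* at most $\varepsilon$ if
$$C_M((y,x_{-i}),t)\le C_M((z,x_{-i}),t)+\varepsilon\, d(y,z)$$
for all $i$ and $x_{-i}$, whenever $d(t,z)=d(t,y)+d(y,z)$. It has *SP defect* at most $\varepsilon$ if this holds whenever $y=t$. Defect zero defines SSP and SP, respectively. We write $\alpha_{\rm SSP}$ and $\alpha_{\rm SP}$ for the infima of $\operatorname{apx}$ over these two classes. Random dictatorship, $\frac1n\sum_i\delta_{x_i}$, is SSP and has ratio below $2$.

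The *outward derivative* of $C_M(x,t)$ in $x_i$ is its derivative in the direction in which $d(x_i,t)$ increases. All statements about derivatives in $x_i$ are meant for every $x_{-i}$ and almost every $x_i$.

### 2.3 Attributions and finite-domain bounds

A *selector* is a PL map $f:G^n\to G$. The family $\Pi(D)$ consists of the report selectors $\pi_i(x)=x_i$ and the constants with values in $D$. For a finite family $F$ of selectors, a mechanism has a *PL $(F,\mathcal T_D)$-attribution* if, on each maximal simplex $T$, it equals $\sum_{f\in F}a_{T,f}(x)\delta_{f(x)}$ with nonnegative affine weights summing to one.

For a grid $D$, let $B$ consist of $D$ and all points $o_e(t)$ with $t\in D$. Let $\alpha_D$ be the least ratio on $D^n$ of a mechanism $D^n\to\Delta(B)$ that is SP for true locations and reports in $D$. This is the value of a finite linear program. The finite-domain reduction [10, Lemmas 3.8 and 5.2] gives
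$$\alpha_D\le\alpha_{\rm SP}.\tag{2.2}$$

## 3 Expressiveness of randomized mechanisms

Exact representation does not extend to randomized mechanisms. On $[0,1]$ with two agents, choose $x_1$ with probability $\frac12+\frac18x_1^2$, and choose $x_2$ otherwise. All outward derivatives are at least $\frac14$, so the mechanism is SSP. Its cost at $0$ is cubic, whereas PL attributions have piecewise quadratic costs [10, Lemma 3.7]. The following theorems show that the optimal ratio is nevertheless preserved.

**Theorem 3.1 (Completeness for SP).** *For every $G$ and $n$ there is a constant $C$ with the following property. For every grid $D$ of mesh $h\le1/2$, some SP mechanism $M$ with a PL $(\Pi(D),\mathcal T_D)$-attribution satisfies*
$$\alpha_D\le\alpha_{\rm SP}\le\operatorname{apx}(M)\le\alpha_D+\frac{C}{\sqrt{\log(1/h)}}.$$

**Theorem 3.2 (Completeness for SSP).** *For every $G$, $n$, and $\varepsilon>0$ there are a finite selector family $F$, a grid $D_0$, and $h_0>0$ with the following property. For every grid $D\supseteq D_0$ of mesh at most $h_0$, some SSP mechanism $M$ with a PL $(F\cup\Pi(D),\mathcal T_D)$-attribution satisfies*
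$$\operatorname{apx}(M)\le\alpha_{\rm SSP}+\varepsilon.$$
*Each selector in $F$ applies a composition of maps $o_e$ to one report.*

**Corollary 3.3 (Computing the SP optimum).** *For fixed $n$ and fixed $G$ with rational edge lengths, $\alpha_{\rm SP}$ can be computed within $\varepsilon\in(0,1)$ in time $2^{O(1/\varepsilon^2)}$.*

*Proof.* Divide every edge into $2^{O(1/\varepsilon^2)}$ equal parts, so that the error in Theorem 3.1 is at most $\varepsilon$. The program for $\alpha_D$ is rational and has size polynomial in $|D|$. ∎

The search procedure of [10] minimizes the ratio on a finite sample of profiles over the SSP attributions of a fixed class. Its values also converge.

**Corollary 3.4 (Sampled search).** *Fix $F$ and $D$ as in Theorem 3.2. Along any increasing sequence of finite samples with dense union, the sampled optimal values converge to a number in $[\alpha_{\rm SSP},\alpha_{\rm SSP}+\varepsilon]$.*

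*Proof.* The values increase to a limit $\alpha\le\alpha_{\rm SSP}+\varepsilon$. The SSP attributions of the class form a compact polytope [10, Proposition 4.6]. A limit point of optimal solutions has ratio at most $\alpha$ on every sample. By continuity of its costs, this holds at every profile. Hence $\alpha\ge\alpha_{\rm SSP}$. ∎

Section 4 reduces both theorems to the construction of mechanisms with Lipschitz weights and small defect. Sections 5 and 6 give these constructions.

## 4 From Lipschitz weights to PL attributions

Rescale $G$ so that every edge has length at least $32$. This affects only the constants. Near unanimous profiles, an additive error can ruin the approximation ratio, so there we use a median.

**Lemma 4.1 (Local median).** *There is a continuous map $\operatorname{med}$ on $\{x:\operatorname{diam}(x)\le4\}$ whose value is a socially optimal location and is a report or a vertex. On each maximal simplex of $\mathcal T_D$ within this domain, it coincides with one member of $\Pi(V)$.*

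When one report moves, $\operatorname{med}$ therefore locally follows that report or stays fixed, except at finitely many positions. In particular, $d(\operatorname{med}(x),t)$ has nonnegative outward derivatives.

**Definition 4.2 (Lipschitz mixture).** Let $\Sigma$ be a finite family of PL maps $G\to G$ containing the identity, and put $F_\Sigma=\{\sigma\circ\pi_i:\sigma\in\Sigma,\ i\le n\}$. For $\Lambda\ge1$, a *$\Lambda$-mixture over $\Sigma$* is a mechanism $\sum_fa_f(x)\delta_{f(x)}$, where $f$ ranges over $F_\Sigma$, finitely many constants, and $\operatorname{med}$. The probability vector $a(x)$ must satisfy:

1. $\|a(x)-a(x')\|_1\le\Lambda\sum_id(x_i,x_i')$;
2. $a_{\rm med}(x)=1$ if $\operatorname{diam}(x)\le1/\Lambda$, and $a_{\rm med}(x)=0$ if $\operatorname{diam}(x)\ge2$.

**Proposition 4.3 (Interpolation).** *Let $M$ be a $\Lambda$-mixture over $\Sigma$, let $0<\varepsilon\le1/2$, and let $D$ be a grid of mesh $h\le\varepsilon^2/\Lambda^2$.*

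*(a) If $\Sigma=\{\mathrm{id}\}$ and $M$ has SP defect at most $\varepsilon$, then some SP mechanism with a PL $(\Pi(D),\mathcal T_D)$-attribution has ratio at most $\operatorname{apx}(M)+O(\varepsilon)$.*

*(b) There are a grid $D_\Sigma$ and a number $c_\Sigma>0$, depending only on $G$, $n$, and $\Sigma$, with the following property. If $D\supseteq D_\Sigma$, $h\le c_\Sigma\varepsilon^2/\Lambda^2$, and $M$ has SSP defect at most $\varepsilon$, then some SSP mechanism with a PL $(F_\Sigma\cup\Pi(D),\mathcal T_D)$-attribution has ratio at most $\operatorname{apx}(M)+O(\varepsilon)$.*

The idea is to interpolate the weights on $\mathcal T_D$. Within a simplex, the derivative in report $i$ is a difference quotient along the $i$-edge, where the incentive inequalities of $M$ apply. Random dictatorship removes the remaining defect. Appendix A proves both statements of this section.

## 5 Strategyproofness

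Let $D$ have mesh $h$. Let $M:D^n\to\Delta(G)$ be SP on $D$, with ratio at most $\alpha\le2$ on $D^n$. Extend $M$ to $G^n$ by rounding each report outside $D$ to the next grid point on its left. Costs are $1$-Lipschitz in the true location, so
$$C_M((t,x_{-i}),t)\le C_M((y,x_{-i}),t)+2h\quad\text{for all }t,y\in G.\tag{5.1}$$
Applying this also with $t$ and $y$ exchanged gives
$$|C_M((y,x_{-i}),t)-C_M((t,x_{-i}),t)|\le2d(y,t)+2h.\tag{5.2}$$

### 5.1 The construction at one scale

Fix a sufficiently large integer $K$ and a *scale* $r\in(0,1]$. Put
$$\theta=e^{-K},\qquad L=\theta r,\qquad b_i=\theta^{2i}r,\qquad \rho=\theta^{2n+2}r,$$
and assume $h\le\rho$. Write $\langle u\rangle=\min\{1,\max\{0,u\}\}$.

**Perturbation.** Independently, agent $i$ is *active* with probability $\gamma(x_i)=\langle d(x_i,V)/L-3\rangle$. If it is active, let $y_i=x_i+\xi_i$, where $\xi_i$ has density $1/(K\xi)$ on $[\theta b_i,b_i]$. Otherwise, let $y_i$ be the vertex nearest to $x_i$. In both cases $d(x_i,y_i)\le4L$. Put $\overline M(x)=\mathbb E\,M(y)$.

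**Transfer.** Divide each edge into equal intervals of length between $L/2$ and $L$. For $s$ with $\gamma(s)>0$, let $\nu(s)$ be the lottery with mean $s+2L$ on two consecutive division points. It is supported in $[s+L,s+3L]$. For $p\in[s,s+2b_1]$, define the signed measure
$$q(s,p)=(1-\lambda)\delta_s+\lambda\nu(s)-\delta_p,\qquad\lambda=\frac{p-s}{2L}\le\theta .$$
It moves unit mass away from $p$, almost all of it to $s$. It is supported in $[s,s+3L]$ and annihilates affine functions on that interval.

For an active agent and a point $p$ on its edge, let $w_i(p)=(1-|p-y_i|/\xi_i)^+$. In all other cases let $w_i(p)=0$. Put
$$\beta_{i,p}(x)=\mathbb E\bigl[M(y)(p)\,w_i(p)\bigr],\qquad Q_i(x)=\sum_p\beta_{i,p}(x)\,q(x_i,p).$$
Only finitely many points $p$ occur, since $M$ takes finitely many values.

**Cutoffs.** The *gaps* of $x$ are the numbers $d(\sigma(x_i),\tau(x_j))$, where $i,j\le n$ and each of $\sigma,\tau$ is the identity or a map $o_e$. Define
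$$\chi(x)=\min_{\text{gaps }g}\max\{\langle2-g/\rho\rangle,\langle g/L-3\rangle\},\qquad\eta(x)=\langle\operatorname{diam}(x)/r-1\rangle .$$
Thus $\chi$ vanishes when some gap lies in $[2\rho,3L]$. The mechanism at scale $r$ is
$$M_r=(1-\eta)\,\delta_{\rm med}+\eta\Bigl(\overline M+\bigl(1-\tfrac1K\bigr)\chi\sum_iQ_i\Bigr).\tag{5.3}$$
We assign the term $\delta_{x_i}$ of $q(x_i,p)$ to the selector $\pi_i$. All other terms in the large parentheses are assigned to constants.

**Lemma 5.1 (One scale).** *$M_r$ is an $O(1/\rho)$-mixture over $\{\mathrm{id}\}$ with $\operatorname{apx}(M_r)\le\alpha+O(\theta)$. No agent gains more than $O(r)$ by a deviation.*

The transfers of two nearby agents use almost disjoint parts of the lottery, because their perturbations have very different sizes. This keeps the weights nonnegative. Appendix B proves the lemmas of this section.

### 5.2 Local incentives

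For a mixture with weights $a$, define the *drift*
$$\Delta_i(x,t)=\sum_f\frac{\partial a_f}{\partial x_i}(x)\,d(f(x),t).$$
For a $\Lambda$-mixture, the drift is $\Lambda$-Lipschitz in $t$. If the mixture is over $\{\mathrm{id}\}$, the outward derivative of its cost is at least
$$a_{\pi_i}(x)-|\Delta_i(x,t)|.\tag{5.4}$$
We therefore want the weight on a report to dominate the drift. The following estimate explains our choice of the density and of $w_i$. Part (b) is needed only for SSP.

**Lemma 5.2 (Telescoping).** *Let $\xi$ have density $1/(K\xi)$ on $[\theta b,b]$. Let $\varphi:[0,2b]^2\to\mathbb R$ be $1$-Lipschitz in its second argument. In its first argument, let it be a step function whose jumps lie in a fixed finite set avoiding $\theta b$ and $b$. Put*
$$\Gamma=\frac{d}{du}\,\mathbb E\,\varphi(u+\xi,0)\Big|_{u=0},\qquad m=\mathbb E\,\frac{\varphi(\xi,0)-2\varphi(\xi,\xi)+\varphi(\xi,2\xi)}{2\xi}\in[-1,1].$$

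*(a) If $\varphi(c,c)\le\varphi(y,c)+2h$ for all $y,c$, where $h\le\theta^2b$, then $-O(1/K)\le\Gamma\le2m+O(1/K)$.*

*(b) If $\varphi$ is nondecreasing in its first argument, then $\Gamma\ge0$ and $\Gamma\ge2m-O(1/K)$.*

In the application, $\Gamma$ is the drift of $\overline M$. The transfer puts a weight of at least about $m$ on the report and subtracts that weight from the drift.

The *critical numbers* of $x$ are its gaps and the distances $d(x_i,V)$. They include $\operatorname{diam}(x)$. Call $x$ *regular* at scale $r$ if no critical number lies in $[\rho,2r]$. Near a regular profile, $\chi=1$, and each of $\eta,\gamma(x_1),\dots,\gamma(x_n)$ is constantly $0$ or constantly $1$.

**Lemma 5.3 (Drift).** *For $M_r$ we have $|\Delta_i(x,x_i)|=O(1)$. If $x$ is regular, then $|\Delta_i(x,x_i)|\le a_{\pi_i}(x)+O(1/K)$.*

### 5.3 Averaging over scales

*Proof of Theorem 3.1.* Let $M$ attain $\alpha_D$. Let $M^*$ be the average of $M_r$ over the $K$ scales $r=\theta^{(2n+4)k}$, $0\le k<K$. The open intervals $(\theta\rho,r/\theta)$ belonging to these scales are disjoint.

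Fix a profile $x$, an agent $i$, and a report $z$ at distance $\ell$ from $x_i$. Call a scale *exceptional* if its interval contains $\ell$ or a critical number of $x$. There are $O(1)$ exceptional scales. We bound the gain from the deviation under $M_r$ in three cases.

1. *The scale is exceptional.* By Lemma 5.3, the truthful cost $U(s)=C_{M_r}((s,x_{-i}),s)$ is $O(1)$-Lipschitz. The gain is at most $U(x_i)-U(z)+\ell=O(\ell)$.

2. *The scale is not exceptional and $\ell\ge r/\theta$.* By Lemma 5.1, the gain is $O(r)=O(\theta\ell)$.

3. *The scale is not exceptional and $\ell\le\theta\rho$.* Move the report along a shortest path from $x_i$ to $z$. Critical numbers change by at most $2\ell$, so every profile $x'$ on the way is regular. By Lemmas 5.1 and 5.3,
$$|\Delta_i(x',x_i)|\le|\Delta_i(x',x_i')|+O(\ell/\rho)\le a_{\pi_i}(x')+O(1/K).$$
Integrating (5.4) bounds the gain by $O(\ell/K)$.

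Hence $M^*$ has SP defect $O(1/K)$. It is a $\Lambda$-mixture with $\Lambda=O(e^{(2n+4)K^2})$, and its ratio is at most $\alpha_D+O(\theta)$.

Choose $K=\lfloor\sqrt{\log(1/h)/(4n+9)}\rfloor$. For small $h$, this gives $h\le\rho$ at every scale and $h\le1/(K\Lambda)^2$. Proposition 4.3(a) now yields the required mechanism, with ratio at most $\alpha_D+O(1/K)$. For the remaining values of $h$, use random dictatorship and enlarge $C$. The other inequalities follow from (2.2) and the definition of $\alpha_{\rm SP}$. ∎

## 6 Strong strategyproofness

SSP also constrains short movements of a report when the true location is far away. The outward direction reverses when the true location crosses a point $o_e(x_i)$, so the cost must be controlled at these points too. This calls for transfers at further points, which in turn affect others. We follow this process for $K$ steps and let the transfers fade out linearly.

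### 6.1 Tracks

Let $\Sigma$ consist of all compositions of at most $K+1$ maps $o_e$, including the identity. Let $V_1$ consist of $V$ and all points $o_e(v)$ with $v\in V$. Choose a grid $Z\supseteq V_1$, whose closed intervals we call *segments*, such that on each segment:

- every map in $\Sigma$ is affine, with image in one edge;
- any two maps, each in $\Sigma$ or constant with value in $V_1$, either coincide or differ at every interior point.

Such a grid exists because only finitely many PL maps are involved.

*Tracks* over a segment $I$ are maps $I\to G$, defined recursively. The identity is the track of *depth* zero. The *neighbors* of a track $\sigma$ of depth $k\le K$ are the nonconstant maps $o_e\circ\sigma$ for which $e$ does not contain $\sigma(I)$. A neighbor that is not a track of depth at most $k$ is a track of depth $k+1$. Every track is the restriction of a member of $\Sigma$.

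**Lemma 6.1 (Geometry of tracks).** *Every track maps its segment isometrically into an edge. Let $\sigma$ be a track over $I$ of depth at most $K$.*

*(a) For each neighbor $\tau$ of $\sigma$, we have $d(\sigma(c),\tau(p))=\mathrm{const}-|c-p|$ on $I\times I$. If $\tau$ has depth at most $K$, then $\sigma$ is a neighbor of $\tau$.*

*(b) The function $d(\sigma(\cdot),t)$ has a breakpoint at an interior point $p$ of $I$ only if $t=\tau(p)$, where $\tau$ is $\sigma$ or a neighbor of $\sigma$.*

*(c) There is $r_0\in(0,1]$, smaller than every segment length, such that distinct tracks over a segment map each interior subinterval of length at most $4r_0$ to disjoint sets.*

Put $\omega_\sigma=(1-\operatorname{depth}(\sigma)/K)^+$. By (a), these numbers differ by at most $1/K$ between neighbors.

### 6.2 The construction along tracks

Let $M$ be SSP on $G$ with ratio $\alpha\le2$. Restrict it to a grid $D\supseteq Z$ and extend it by rounding, as before. For $r\le r_0$ and $h\le\rho$, define $M_r$ by (5.3), with three changes.

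1. Use $Z$ and its segments in place of $V$ and the edges.
2. In the definition of gaps, let $\sigma$ and $\tau$ range over $\Sigma$.
3. Transfer along all tracks $\sigma$ over the segment of $x_i$:
$$\beta_{i,\sigma,p}(x)=\mathbb E\bigl[M(y)(\sigma(p))\,w_i(p)\bigr],\qquad Q_i(x)=\sum_{\sigma,p}\omega_\sigma\,\beta_{i,\sigma,p}(x)\;\sigma_*q(x_i,p).$$

Here $\sigma_*$ takes the image of a measure. The term $\delta_{\sigma(x_i)}$ is assigned to the selector $\sigma\circ\pi_i$, using a fixed extension of the track in $\Sigma$.

The critical numbers of a pair $(x,t)$ are those of $x$ together with all $d(t,\sigma(x_j))$, for $\sigma\in\Sigma$ and $j\le n$. The pair is *regular* if none of them lies in $[\rho,2r]$.

**Lemma 6.2 (Outward derivatives).** *$M_r$ is an $O(1/\rho)$-mixture over $\Sigma$ with $\operatorname{apx}(M_r)\le\alpha+O(\theta)$. The outward derivative of $C_{M_r}(x,t)$ in $x_i$ is at least $-O(r/\rho)$. If $(x,t)$ is regular, it is at least $-O(1/K)$. The implied constants do not depend on $K$.*

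Appendix C proves both lemmas.

*Proof of Theorem 3.2.* Choose an SSP mechanism $M$ with ratio at most $\min\{2,\alpha_{\rm SSP}+1/K\}$. Let $R$ bound the number of critical numbers of a pair. It depends only on $G$, $n$, and $K$. Average $M_r$ over the scales
$$r=r_0\theta^{(2n+4)k},\qquad 0\le k<\lceil KR\,\theta^{-2n-2}\rceil .$$

The intervals $[\rho,2r]$ are disjoint, so each pair is irregular at no more than $R$ scales. Since $r/\rho=\theta^{-2n-2}$, Lemma 6.2 shows that all outward derivatives of the average are at least $-O(1/K)$. Integration along shortest paths gives SSP defect $O(1/K)$.

The average has ratio at most $\alpha_{\rm SSP}+O(1/K)$. It is a $\Lambda$-mixture over $\Sigma$, with $\Lambda$ independent of $D$. Apply Proposition 4.3(b) with $F=F_\Sigma$ and $D_0=Z\cup D_\Sigma$, taking first $K$ large and then $h_0$ small. ∎

## 7 Discussion and future directions

For a fixed graph and number of agents, PL attributions approach the optimal ratio under both incentive notions, and finite-domain lower bounds approach the SP optimum. We do not claim that a PL attribution attains either optimum. Three questions remain open.

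1. **Rates.** Our bound requires grids far finer than those used in computations. Does $\alpha_{\rm SP}-\alpha_D$ decay polynomially in the mesh?
2. **SSP versus SP.** We do not decide whether $\alpha_{\rm SSP}=\alpha_{\rm SP}$. By our theorems, a gap between SSP search and the lower bounds survives all enlargements and refinements exactly when these numbers differ.
3. **Selectors.** Are the additional selectors in Theorem 3.2 necessary?

## Appendix A. The local median and interpolation

### A.1 Proof of Lemma 4.1

Let $\operatorname{diam}(x)\le4$ and $k\le n$. A minimizer $p$ of $\sum_{i\le k}d(x_i,\cdot)$ is at least as good as $x_1$, so $k(d(p,x_1)-4)\le4k$. Hence $p$ lies in the ball of radius $8$ about $x_1$. Edges have length at least $32$, so this ball is isometric to an interval or a star. In a tree, a point is a minimizer exactly when each component of its complement contains at most $k/2$ of the $k$ reports.

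Take $k$ to be the largest odd number not exceeding $n$. The minimizer is then unique and is a report or a vertex. Call it $\operatorname{med}(x)$. Uniqueness implies continuity. Each component of its complement contains at most $(k-1)/2+(n-k)\le n/2$ of all the reports, so it is socially optimal.

In the interior of a maximal simplex, the members of $\Pi(V)$ take pairwise distinct values. By continuity, $\operatorname{med}$ agrees with one of them on the whole simplex. ∎

### A.2 Proof of Proposition 4.3

Let $\tilde a$ agree with $a$ on $D^n$ and be affine on each simplex. Let $\tilde f$ be a nearest grid point if $f$ is a constant, and let $\tilde f=f$ otherwise. Put $\widetilde M=\sum_f\tilde a_f\delta_{\tilde f}$.

If $a_{\rm med}$ does not vanish identically on a maximal simplex $T$, then $\operatorname{diam}\le2+2h\le4$ on $T$. On $T$ we then merge $\operatorname{med}$ with the member of $\Pi(V)$ that it equals. Thus $\widetilde M$ has a PL attribution with the required selectors. Also,
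$$\|\tilde a-a\|_1\le n\Lambda h,\qquad|C_{\widetilde M}-C_M|=O(\Lambda h).\tag{A.1}$$

**Approximation.** If $\operatorname{diam}(x)\le1/(2\Lambda)$, all vertices of a simplex containing $x$ have diameter at most $1/\Lambda$. Then $\widetilde M(x)=\delta_{\operatorname{med}(x)}$, which is optimal. Otherwise $\operatorname{OPT}(x)\ge1/(2\Lambda)$, and the cost error in (A.1) is $O(\varepsilon^2)\operatorname{OPT}(x)$. Hence $\operatorname{apx}(\widetilde M)\le\operatorname{apx}(M)+O(\varepsilon)$.

**SP defect in (a).** Consider a deviation from $t$ to $z$. If $d(t,z)\ge\varepsilon/\Lambda$, the cost error in (A.1) is $O(\varepsilon)d(t,z)$, as required.

Otherwise, move the report along a shortest path from $t$ to $z$, and consider a portion of this movement inside one maximal simplex $T$. Let $x^0,x^1$ be the endpoints of its $i$-edge, ordered in the direction of movement. The derivative of $\tilde a_f$ in that direction is
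$$\dot a_f=\frac{a_f(x^1)-a_f(x^0)}{d(x_i^0,x_i^1)},\qquad\text{and}\qquad\sum_f|\dot a_f|\le\Lambda .$$
The defect inequality of $M$, for an agent at $x_i^0$ who reports $x_i^1$, reads
$$\sum_f\dot a_f\,d(f(x^0),x_i^0)+a_{\pi_i}(x^1)\ge-\varepsilon .$$
The outward derivative of $C_{\widetilde M}(x,t)$ is $\sum_f\dot a_fd(\tilde f(x),t)+\tilde a_{\pi_i}(x)$. It differs from the left side above by $O(\Lambda h+\Lambda d(t,z))=O(\varepsilon)$. Integration gives SP defect $O(\varepsilon)$.

**SSP defect in (b).** Triangulate $G\times G$, refining the edge products, so that all the PL functions $(z,t)\mapsto d(\sigma(z),t)$ with $\sigma\in\Sigma$ are affine on each triangle. Let $D_\Sigma$ consist of the first coordinates of the vertices of this triangulation. By continuity, it suffices to treat locations $t$ that are not second coordinates of vertices. Then $(x_i,t)$ lies in an open triangle for all but finitely many $x_i$.

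Fix such a profile $x$ in a maximal simplex $T$, with $x_i$ interior to a grid interval $I$. The triangle has no vertex over the interior of $I$, so its part over $I$ lies between the graphs of two affine functions. Let $t(z)$, $z\in I$, be the fixed convex combination of these functions that satisfies $t(x_i)=t$. Then $(z,t(z))$ stays in the open triangle for $z$ interior to $I$, and $d(t(z),t)=O_\Sigma(h)$.

Let $x^z$ be the point of the $i$-edge of $T$ with $i$th coordinate $z$. On $T$, every selector depends on at most one report. Hence the outward direction, and the outward derivative $c_f$ of the distance from selector $f$ to the true location, are the same at $(x^z,t(z))$ as at $(x,t)$. Writing $a_f'$ for the derivative in that direction, the defect inequality of $M$ gives
$$\sum_fa_f'(x^z)\,d(f(x^z),t(z))+\sum_fa_f(x^z)\,c_f\ge-\varepsilon\quad\text{for almost all }z\in I .$$

Replace $d(f(x^z),t(z))$ by $d(\tilde f(x),t)$ in the first sum, and $a_f(x^z)$ by $\tilde a_f(x)$ in the second. The error is $O_\Sigma(\Lambda h)$, which is at most $\varepsilon$ for a suitable $c_\Sigma$. Averaging over $z$ turns $a_f'(x^z)$ into $\dot a_f$. Thus the outward derivative of $C_{\widetilde M}(x,t)$ is at least $-2\varepsilon$.

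**Removing the defect.** In either case, $\widetilde M$ has defect at most $\varepsilon'=O(\varepsilon)$. Under random dictatorship, an outward movement from $y$ to $z$ raises the cost by exactly $d(y,z)/n$. Mix $\widetilde M$ with random dictatorship, giving the latter weight $\min\{1,n\varepsilon'\}$. This removes the defect, preserves the attribution class, and raises the ratio by $O(\varepsilon)$. ∎

## Appendix B. Estimates at one scale

All implied constants in this appendix depend only on $n$.

### B.1 Proof of Lemma 5.1

**Nonnegativity.** The weights sum to one because $q$ has total mass zero. Fix $x$ with $\chi(x)>0$, a realization $y$, and an output $p$. It suffices to show that $(1-1/K)\sum_iw_i(p)\le1$.

Suppose that $w_i(p)>0$ and $w_j(p)>0$, with $i<j$. Then $p\in(x_i,x_i+2\xi_i)\cap(x_j,x_j+2\xi_j)$. So $d(x_i,x_j)<3L$, and $\chi(x)>0$ forces $d(x_i,x_j)<2\rho$. Therefore
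$$w_i(p)\le\frac{p-x_i}{\xi_i}\le\frac{2\rho+2b_j}{\theta b_i}\le4\theta .$$
Every positive term except the last is thus at most $4\theta$. The sum is at most $1+4n\theta$, which suffices for large $K$.

**Lipschitz bounds.** The density of $\xi_j$, extended by zero, has total variation $2/(K\theta b_j)$, and $\gamma$ is $1/L$-Lipschitz. Hence the law of $y_j$ is $O(1/(\theta b_j))$-Lipschitz in $x_j$, in total variation. For fixed $y_j$ and $p$, the number $w_j(p)$ is $1/(\theta b_j)$-Lipschitz in $x_j$ on the range where $y_j-x_j\ge\theta b_j$. Since $\rho\le\theta^2b_j$, we obtain
$$\sum_p\beta_{i,p}\le1,\qquad\sum_p\Bigl|\frac{\partial\beta_{i,p}}{\partial x_j}\Bigr|=O\Bigl(\frac\theta\rho\Bigr),\qquad\Bigl\|\frac{\partial\overline M}{\partial x_j}\Bigr\|_1=O\Bigl(\frac\theta\rho\Bigr)\tag{B.1}$$
for all $i,j$. The coefficients of $q(s,p)$ are $O(1/L)$-Lipschitz in $s$, and $\chi$ and $\eta$ are $O(1/\rho)$-Lipschitz. This proves the first condition of Definition 4.2. The second follows from $a_{\rm med}=1-\eta$.

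**Costs.** Perturbation and rounding move each report by $O(L)$. The cost of $q(s,p)$ is $O(L)$ at every location, because $q$ has mass zero and support of diameter at most $3L$. So both $\overline M(x)$ and the lottery in the large parentheses of (5.3) have social cost at most $\alpha\operatorname{OPT}(x)+O(L)$. If $\eta(x)>0$, then $\operatorname{OPT}(x)\ge r=L/\theta$. This proves the bound on the ratio.

If $\operatorname{diam}(x)\le2r$, then for every $t$,
$$|C_{\overline M}(x,t)-d(\operatorname{med}(x),t)|\le C_{\overline M}(x,x_1)+d(x_1,\operatorname{med}(x))=O(r).\tag{B.2}$$
Consequently $|C_{M_r}-C_{\overline M}|=O(r)$ everywhere. By (5.1) and (5.2), applied for fixed $y_{-i}$, a deviation under $\overline M$ gains at most $8L+4h$. So a deviation under $M_r$ gains $O(r)$. ∎

### B.2 Proof of Lemma 5.2

Let $g(u)$ be $\varphi(u,0)$ minus a constant chosen below. Differentiating $\int_{u+\theta b}^{u+b}\frac{g(y)}{K(y-u)}\,dy$ at $u=0$ gives
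$$K\Gamma=\frac{g(b)}b-\frac{g(\theta b)}{\theta b}+\int_{\theta b}^b\frac{g(u)}{u^2}\,du.\tag{B.3}$$
Put
$$S(u)=\frac{\varphi(u,u)-\varphi(u,0)}u,\qquad m(u)=\frac{\varphi(u,0)-2\varphi(u,u)+\varphi(u,2u)}{2u}.$$
Both lie in $[-1,1]$. Direct expansion gives
$$\frac{\varphi(2u,2u)-\varphi(u,2u)}u=\frac{g(2u)-g(u)}u+2S(2u)-2S(u)-2m(u).\tag{B.4}$$
Since $\log\xi$ is uniform on an interval of length $K$, every function $\psi$ that is bounded on $[\theta b,2b]$ satisfies
$$\mathbb E\,\psi(2\xi)-\mathbb E\,\psi(\xi)=O(\|\psi\|_\infty/K).\tag{B.5}$$

(a) Normalize $g(0)=0$. As in (5.2), the hypothesis gives $-2h\le g(u)\le2u+2h$. Hence $\psi(u)=g(u)/u$ lies in $[-2\theta,2+2\theta]$ for $u\ge\theta b$. By (B.3),
$$\Gamma=\mathbb E\,\psi(\xi)+O(1/K)\ge-O(1/K).$$
The left side of (B.4) is at most $2\theta$, and the first term on its right side is $2\psi(2u)-\psi(u)$. Take expectations and apply (B.5) to $\psi$ and $S$. This yields $\mathbb E\,\psi(\xi)-2m\le O(1/K)$, which proves the upper bound.

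(b) Normalize $g(\theta b)=0$. Then $g$ is nonnegative and nondecreasing on $[\theta b,b]$, so (B.3) gives $\Gamma\ge0$. Moreover,
$$\int_{\theta b}^{b/2}\frac{g(2u)-g(u)}{u^2}\,du\le\int_{\theta b}^{b}\frac{g(u)}{u^2}\,du+\int_{b/2}^{b}\frac{g(u)}{u^2}\,du\le K\Gamma .$$
The left side of (B.4) is nonnegative. Integrate (B.4) against the density of $\xi$ over $[\theta b,b/2]$. For the bounded terms, the omitted range contributes $O(1/K)$. Using (B.5) for $S$, we obtain $0\le\Gamma-2m+O(1/K)$. ∎

### B.3 Proof of Lemma 5.3

Write $s=x_i$. Differentiating the weights in (5.3) produces four contributions to $\Delta_i(x,s)$. The last three are multiplied by $\eta$.

**The cutoff $\eta$.** Its derivative is $O(1/r)$ and vanishes unless $\operatorname{diam}(x)\in[r,2r]$. By (B.2), and because transfers have cost $O(L)$, it contributes $O(1)$. At a regular profile it contributes zero.

**The perturbed mechanism.** Fix $y_{-i}$. By (5.2), the costs at $s$ for the possible values of $y_i$ differ by $O(L)$. The derivative of $\gamma$ therefore contributes $O(1)$, and zero at a regular profile.

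The rest is $\gamma(s)\Gamma$, where $\Gamma$ belongs to the function
$$\varphi(u,c)=C_M((s+u,y_{-i}),s+c).$$
By (5.1), Lemma 5.2(a) applies. Let $\overline\Gamma$ and $\overline m$ be the averages of $\Gamma$ and $m$ over $y_{-i}$. In particular, $\overline\Gamma=O(1)$.

Consider the second difference of $d(p,\cdot)$ at $s,\ s+\xi_i,\ s+2\xi_i$. It equals $2\xi_iw_i(p)$ when $p$ is on the edge of $s$, and it is nonpositive otherwise, by (2.1). So if $\gamma(s)=1$, then $\overline m\le\sum_p\beta_{i,p}$, and
$$-O(1/K)\le\overline\Gamma\le2\sum_p\beta_{i,p}+O(1/K).\tag{B.6}$$

**The agent's own transfer.** Let $\mu\in[0,1]$ be the weight of $\pi_i$ in $(1-1/K)\chi Q_i$. The constants in this signed measure have total weight $-\mu$ and lie to the right of $s$. Its cost at $s$ vanishes identically in $s$, because $d(s,\cdot)$ is affine on $[s,s+3L]$. Differentiate this identity. The change in the distances contributes $(-\mu)(-1)=\mu$. Hence the change in the weights contributes $-\mu$.

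**Transfers of agents $j\ne i$.** Where $\chi=0$, its derivative vanishes if it exists, so assume $\chi(x)>0$. On the edge $e$ of $x_j$, a breakpoint of $d(s,\cdot)$ can only be $s$ or $o_e(s)$. Its distance from $x_j$ is a gap, and is therefore below $2\rho$ or above $3L$.

Thus $d(s,\cdot)$ is within $4\rho$ of an affine function on $[x_j,x_j+3L]$, and $q(x_j,p)$ has cost $O(\rho)$ at $s$. The measure $q(x_j,p)$ does not depend on $x_i$. So the derivative of $\chi$ contributes $O(1)$, and zero at a regular profile. By (B.1), the derivatives of $\beta_{j,p}$ contribute $O(\theta)$.

**Conclusion.** All contributions are $O(1)$. Now let $x$ be regular. If $\eta=0$ or $\gamma(s)=0$, the weights are locally independent of $s$, and the drift is zero. Otherwise,
$$\Delta_i(x,s)=\overline\Gamma-\mu+O(\theta),\qquad a_{\pi_i}(x)=\mu\ge(1-1/K)(1-\theta)\sum_p\beta_{i,p}.$$
Together with (B.6), this gives $|\Delta_i(x,s)|\le\mu+O(1/K)$. ∎

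## Appendix C. Proofs for strong strategyproofness

### C.1 Proof of Lemma 6.1

Suppose inductively that a track $\sigma$ of depth at most $K$ maps $I$ isometrically into an edge $e'$. By the choice of $Z$, it avoids $V_1$ on the interior of $I$. By (2.1), $d(\sigma(\cdot),v)$ is then affine with slope $\pm1$ for every vertex $v$.

Let $e\neq e'$ be an edge with endpoints $u,v$. If the slopes for $u$ and $v$ agree, then $o_e\circ\sigma$ is constant. In this case (2.1) shows that $d(\sigma(\cdot),t)$ is affine for every $t\in e$. If the slopes differ, then $\tau=o_e\circ\sigma$ has slope $\pm1$, and (2.1) gives
$$d(\sigma(c),t)=\mathrm{const}-|t-\tau(c)|\quad\text{for all }c\in I,\ t\in e .$$
For $t\in e'$, the distance is $|t-\sigma(c)|$. These formulas prove the induction step, part (b), and the formula in (a).

By that formula, $d(\tau(p),\cdot)$ has a concave breakpoint at $\sigma(p)$ for every interior $p$. Hence $\sigma=o_{e'}\circ\tau$, which completes (a).

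For (c), suppose that $\sigma(p)=\tau(p')$ for distinct tracks and interior points $p,p'$. The common value is not a vertex, so both tracks map into the same edge. If their slopes were opposite, they would agree at $(p+p')/2$, contrary to the choice of $Z$. So they differ by a nonzero constant of absolute value $|p-p'|$. There are finitely many such constants, and we take $4r_0$ smaller than all their absolute values. ∎

### C.2 Proof of Lemma 6.2

**Validity and approximation.** By Lemma 6.1(c), an output contributes to the transfer of agent $i$ along at most one track. Hence (B.1) holds with sums over $(\sigma,p)$, with constants independent of the number of tracks. The Lipschitz constant of the minimum $\chi$ does not depend on the number of gaps.

For nonnegativity, suppose that $\chi(x)>0$ and that an output $\sigma(p)=\tau(p')$ has $w_i(p)>0$ and $w_j(p')>0$, with $i<j$. The gap $d(\sigma(x_i),\tau(x_j))$ is below $3L$, hence below $2\rho$. Thus $p-x_i\le2\rho+2b_j$, and $w_i(p)\le4\theta$ as before. The remaining arguments of Appendix B.1, including (B.2), apply unchanged.

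**Two incentive inequalities.** Let $s=x_i$ be interior to a segment $I$. For a track $\sigma$ over $I$ and fixed $y_{-i}$, put
$$\varphi_\sigma(y,c)=C_M((y,y_{-i}),\sigma(c)),\qquad y,c\in I.$$
By (5.1), $\varphi_{\rm id}$ satisfies the inequality in the hypothesis of Lemma 5.2(a).

If $\sigma$ has depth one, then $-\varphi_\sigma$ satisfies it. To see this, let $\hat c,\hat y\in I$ be the rounded points. By Lemma 6.1(a), $\hat y$ lies on a shortest path from $\sigma(\hat c)$ to $\hat c$. SSP gives $\varphi_\sigma(y,\hat c)\le\varphi_\sigma(c,\hat c)$, and so $\varphi_\sigma(y,c)\le\varphi_\sigma(c,c)+2h$.

**The general bound.** The movement of the median contributes a nonnegative amount to the outward derivative. The derivative of $\eta$ contributes $O(1)$, by (B.2). The cost of each $\sigma_*q(x_j,p)$ is $O(L)$ and is $O(1)$-Lipschitz in $x_j$. Hence the transfers, with their cutoff $\chi$, contribute $O(L/\rho)$.

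It remains to treat $\overline M$. All rounded values of $y_i$ lie in $I'=I\cap[s-5L,s+5L]$. The law of $y_i$ is stochastically nondecreasing in $s$. Indeed, as $s$ increases, the active part moves right, the probability of the left endpoint of $I$ does not increase, and that of the right endpoint does not decrease.

If $d(\cdot,t)$ is affine on $I'$, then SSP makes the cost of $M$ at $t$ monotone in the rounded report, in the outward direction. In this case $\overline M$ contributes a nonnegative amount.

Otherwise, $t=\sigma(c)$ for some $c\in I'$ and some track $\sigma$ of depth at most one. The two inequalities above give $|\varphi_\sigma(y,c)-\varphi_\sigma(c,c)|=O(L)$ for $y\in I'$, as in (5.2). The law of $y_i$ is $O(1/\rho)$-Lipschitz, so $\overline M$ contributes $O(L/\rho)$. This proves the general bound.

**Regular pairs.** If $\eta=0$, the mechanism is locally the median. If $\eta=1$ and $\gamma(s)=0$, it is locally independent of $s$. So assume that $\eta=\chi=\gamma(s)=1$ locally. Then $J=[s-2r,s+2r]$ is interior to $I$.

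Let $j\ne i$, and let $\tau$ be a track over the segment of $x_j$ with $\omega_\tau>0$. By Lemma 6.1(b) and regularity, any breakpoint of $d(\tau(\cdot),t)$ in $[x_j,x_j+3L]$ lies within $\rho$ of $x_j$. So $\tau_*q(x_j,p)$ has cost $O(\rho)$ at $t$. By (B.1), the transfers of other agents contribute $O(\theta)$.

Suppose first that $t\notin\sigma(J)$ for all tracks $\sigma$ over $I$ of depth at most $K$. Then $d(\tau(\cdot),t)$ is affine on $J$ whenever $\omega_\tau>0$. Thus $Q_i$ locally has cost zero at $t$. The monotonicity argument above shows that $\overline M$ contributes a nonnegative amount, and the claim follows.

Otherwise, $t=\sigma(c)$ with $c\in J$, for a unique track $\sigma$ of depth at most $K$. Regularity gives $|c-s|<\rho$. Discarding finitely many values of $s$, we may assume $c\ne s$. Let $\overline\Gamma$ and $\overline m$ be the averages over $y_{-i}$ of the quantities in Lemma 5.2, for the function $\varphi_\sigma(s+\cdot,s+\cdot)$ and $b=b_i$.

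Put $\epsilon_\sigma=1$, put $\epsilon_\tau=-1$ for the neighbors $\tau$ of $\sigma$, and put $\epsilon_\tau=0$ for all other tracks. Computing second differences with Lemma 6.1 gives
$$\overline m=\sum_{\tau,p}\epsilon_\tau\,\beta_{i,\tau,p}.\tag{C.1}$$
By (B.1) and $d(t,\sigma(s))<\rho$, the derivative of $C_{\overline M}(x,t)$ in $s$ is $\overline\Gamma+O(\theta)$.

Next consider $Q_i$. If $\omega_\tau>0$, Lemma 6.1 shows that $d(\tau(\cdot),t)$ equals $\epsilon_\tau|\cdot-c|$ plus an affine function on $J$. If $c<s$, the cost of $\tau_*q(s,p)$ at $t$ is therefore zero. If $c>s$, it is
$$\epsilon_\tau\bigl(2(1-\lambda)(c-s)-2(c-p)^+\bigr).$$
This is $O(\rho)$, and its derivative in $s$ is $-2\epsilon_\tau+O(\theta)$. Use (B.1), (C.1), and the bound $|\omega_\tau-\omega_\sigma|\le1/K$ for neighbors. We obtain
$$\frac{\partial}{\partial s}C_{M_r}(x,t)=\begin{cases}\overline\Gamma+O(1/K),&c<s,\\[2pt] \overline\Gamma-2\omega_\sigma\overline m+O(1/K),&c>s.\end{cases}\tag{C.2}$$

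It remains to compare signs.

1. *Depth zero.* Here $\omega_\sigma=1$. The outward direction is right if $c<s$ and left if $c>s$. Lemma 5.2(a) gives $\overline\Gamma\ge-O(1/K)$ and $\overline\Gamma-2\overline m\le O(1/K)$.

2. *Depth one.* Here $\omega_\sigma=1-1/K$. The outward direction is left if $c<s$ and right if $c>s$. Lemma 5.2(a), applied to $-\varphi_\sigma$, gives $\overline\Gamma\le O(1/K)$ and $\overline\Gamma-2\overline m\ge-O(1/K)$.

3. *Depth at least two.* By Lemma 6.1(b) and (c), $d(\cdot,\sigma(c'))$ is affine on $J$ for every $c'\in J$. Its slope $\zeta\in\{-1,1\}$ is independent of $c'$, by continuity, and gives the outward direction. By SSP, $\zeta\varphi_\sigma$ is nondecreasing in its first argument on $[s,s+2b_i]^2$. Lemma 5.2(b) gives $\zeta\overline\Gamma\ge0$ and $\zeta(\overline\Gamma-2\overline m)\ge-O(1/K)$. Their convex combination $\zeta(\overline\Gamma-2\omega_\sigma\overline m)$ is also at least $-O(1/K)$.

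In each case, (C.2) shows that the outward derivative is at least $-O(1/K)$. ∎
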